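# Chaotic Multipliers and the Rate of the PAPC Method under Statistical Multiresolution Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what rate can be guaranteed for the *Proximal Alternating Predictor-Corrector* (PAPC) algorithm on the statistical multiresolution problem to which Luke and Shefi applied it. With a quadratic objective the convergence is linear. For signals and a fixed number of scales, each digit of accuracy costs polynomially many iterations. For $n\times n$ images this fails, even with noisy data. We construct a true image for which, with high probability over Gaussian noise, the steps decay like $1/k$ for $2^{cn^2}$ iterations while the distance to the saddle points stalls. The reason is that the Lagrange multipliers follow an orbit of a tent map. For this image, the smallest duality gap attainable by a $\Lambda$-Lipschitz function of the data is $\Lambda^{-2}$, for every $\Lambda\le 2^{cn^2}$. Both rates are exact up to factors polynomial in $n$.

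**Mathematics Subject Classification:** Primary 90C25, 90C31; Secondary 62G08, 65K10, 94A08.

## 1 Introduction

A statistical multiresolution estimator [4] is the smoothest signal or image whose residual passes a test on every window of a given family. Luke and Shefi [1] compute it with the PAPC algorithm [2, 3]. They stress that an iterate inherits the statistical meaning of the estimator only through a bound on its distance to the solution. They obtain such a bound from linear convergence, multiplying the last step by a constant estimated from the run.

The contraction in their theorem requires $\lambda_{\min}(\mathcal A^T\mathcal A)>0$, where the columns of $\mathcal A$ are the windows. Full rank of the individual blocks of $\mathcal A$ does not imply this, and it fails when there are more windows than pixels. Polyhedrality still gives some linear rate. Its size might be poor for special data, but the data in this application are random. Does the noise make the rate, and with it the constant in the stopping rule, polynomial in the size of the image?

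This paper gives three results. Theorem 4.1 shows that for signals the rate is polynomial even without noise. The other two show that for images the answer is no. Theorem 4.2 finds an obstruction in the problem itself: for a suitable true image, no $\Lambda$-Lipschitz function of the noisy data achieves a duality gap below $n^{-C}\Lambda^{-2}$. The exponent $2$ is optimal. Theorem 4.3 deduces that the steps of PAPC are of exact order $1/k$, up to polynomial factors, for exponentially many iterations. The image is constructed in Section 3 and the theorems are proved in Section 4.

The closest earlier work is [1] and the local linear convergence theorem for ADMM of Aspelmeier, Charitha and Luke [5]; see also [6]. These do not bound the rate for overlapping windows in terms of $n$. Polynomial linear rates of first-order methods are known for totally unimodular linear programs [7, 8], and Theorem 4.1 uses the same kind of Hoffman estimate. They are also known when the *matrix* is random [9, 10], whereas here only the data are random. Oracle lower bounds such as [11] hold for fewer iterations than the dimension. Lower bounds that survive perturbation are known for policy iteration [12].

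Several ideas in the construction come from elsewhere. The folding system (3.2) is related to those of Ben-Tal and Nemirovski [13] and Yarotsky [14]. Linear systems were embedded in a structured polytope from image analysis in [15], and the crossing gadget appears in [16]. Ruling out algorithms through their stability is a theme of work on the overlap gap property [17].

### 1.1 Notation

We write $\|z\|_M^2=\langle z,Mz\rangle$, and $\mathbf 1_s$ is the indicator vector of a set $s$. Linear forms are identified with vectors. Positive constants $C,c$ may change from line to line. They are absolute, except that in statements about PAPC they may depend on the exponent $a$ in Assumption 1. We write
$$\alpha\preccurlyeq\alpha'\quad\text{for}\quad \alpha\le n^C\alpha' .$$

## 2 The saddle point model and the algorithm

The grid is $\{1,\dots,n\}^d$ with $d\in\{1,2\}$, and $N=n^d$. Fix $2\le L\le n$. A *window* is an interval ($d=1$) or a square ($d=2$) in the grid with side at most $L$. The matrix $\mathcal A$ has one column $\omega_s=|s|^{-1/2}\mathbf 1_s$ for each window $s$.

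Let $Q$ be the negative discrete Laplacian with Dirichlet boundary conditions. Then $n^{-2}I\preceq Q\preceq 8I$, and we put $L_f=\|Q\|$. With the threshold scaled to one, the estimator for data $b$ is the unique solution $\hat x$ of
$$\min_x\ \Big\{f(x):=\tfrac12\|x\|_Q^2\ :\ \|\mathcal A^T(x-b)\|_\infty\le1\Big\}.\tag{$\mathcal P$}$$
The associated saddle point problem is
$$\min_x\max_y\ \big\{K(x,y):=f(x)+\langle x-b,\mathcal Ay\rangle-\|y\|_1\big\}.\tag{$\mathcal M$}$$
Its solution set $U^*=\{\hat x\}\times Y^*$ is nonempty. The residual $\hat r=\hat x-b$ satisfies $\|\hat r\|_\infty\le1$, and every $\hat y\in Y^*$ satisfies
$$Q\hat x+\mathcal A\hat y=0,\qquad \|\hat y\|_1=\langle\hat r,\mathcal A\hat y\rangle\le\|Q\hat x\|_1 .$$
In particular, saddle points are polynomially bounded when $b$ is.

**Definition 2.1 (gap).** The *gap* of a dual vector $y$ is
$$\operatorname{gap}_b(y):=f(\hat x)-\min_xK(x,y)=\tfrac12\|Q\hat x+\mathcal Ay\|^2_{Q^{-1}}+\sum_s\big(|y_s|-y_s\langle\omega_s,\hat r\rangle\big).\tag{2.1}$$

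Every term on the right is nonnegative. For feasible $x$, the computable number $f(x)-\min K(\cdot,y)$ bounds $\frac12\|x-\hat x\|_Q^2$, and it is never smaller than $\operatorname{gap}_b(y)$. So the gap limits the accuracy that $y$ can certify by duality.

**Proposition 2.1.** *For every $\Lambda>0$ there is a $\Lambda$-Lipschitz map $b\mapsto y(b)$ with $\operatorname{gap}_b(y(b))\le\|\hat y\|^2\Lambda^{-2}$ for all $b$ and $\hat y\in Y^*$.*

**Proof.** Let $y(b)$ minimize $\operatorname{gap}_b(y)+\Lambda^{-2}\|y\|^2$. Comparison with $\hat y$ gives the bound. Up to a constant, the gap equals $\frac12\|\mathcal Ay\|_{Q^{-1}}^2+\langle b,\mathcal Ay\rangle+\|y\|_1$. For two data vectors, monotonicity of the subdifferential therefore gives
$$\|\mathcal A\Delta y\|_{Q^{-1}}^2+2\Lambda^{-2}\|\Delta y\|^2\le-\langle\Delta b,\mathcal A\Delta y\rangle\le\|\mathcal A\Delta y\|_{Q^{-1}}^2+2\|\Delta b\|^2 .\qquad\square$$

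### 2.1 The Algorithm

> **PAPC for $(\mathcal M)$.** Given $u^0=(x^0,y^0)$, compute for $k=1,2,\dots$
> $$\begin{aligned}p^k&=x^{k-1}-\tau(Qx^{k-1}+\mathcal Ay^{k-1}),\\ y^k&=\operatorname{soft}_\sigma\big(y^{k-1}+\sigma\mathcal A^T(p^k-b)\big),\\ x^k&=x^{k-1}-\tau(Qx^{k-1}+\mathcal Ay^k),\end{aligned}$$
> where $\operatorname{soft}_\sigma$ is the proximal map of $\sigma\|\cdot\|_1$.

All statements about the algorithm are made under the following conditions, for a fixed $a\ge1$.

> **Assumption 1.**
> (i) The step sizes do not depend on $b$, $\ \tau\sigma\|\mathcal A\|^2\le1$, and $\tau,\ \sigma,\ 1-\tau L_f\ge n^{-a}$.
> (ii) The starting point is an $n^a$-Lipschitz function of $b$ with $\|u^0(0)\|\le n^a$, for example $(0,0)$ or $(b,0)$.
> (iii) $\|b\|\le n^a$.

As in [1], let $G=\sigma^{-1}I-\tau\mathcal A^T\mathcal A\succeq0$ and $H=\operatorname{diag}(\tau^{-1}I,G)$. Put $u^k=(x^k,y^k)$, $\dot x^k=x^k-x^{k-1}$, $\dot y^k=y^k-y^{k-1}$, and
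$$S_k=\|u^k-u^{k-1}\|_H,\qquad T_k=\operatorname{dist}_H(u^k,U^*).$$
Since $p^k=x^k+\tau\mathcal A\dot y^k$, the iteration can be written as
$$\tau^{-1}\dot x^k+Qx^{k-1}+\mathcal Ay^k=0,\qquad \mathcal A^T(x^k-b)-G\dot y^k\in\partial\|\cdot\|_1(y^k).\tag{2.2}$$

**Lemma 2.1.** *For two runs whose data differ by $\Delta b$, put $\Delta r^k=\Delta x^k-\Delta b$ and $\Delta^k=(\Delta r^k,\Delta y^k)$. Then*
$$\|\Delta^k\|_H^2+n^{-a}\|\Delta^k-\Delta^{k-1}\|_H^2+\|\Delta r^{k-1}\|_Q^2\le\|\Delta^{k-1}\|_H^2+\|\Delta b\|_Q^2,\tag{2.3}$$
*and $\|\Delta^k\|\preccurlyeq\|\Delta^{k-1}\|_H+\|\Delta b\|$. In particular, $b\mapsto y^k$ is Lipschitz on $\mathbb R^N$ with constant $\preccurlyeq\sqrt k$.*

**Proof.** By (2.2) and monotonicity,
$$\langle H(\Delta^k-\Delta^{k-1}),\Delta^k\rangle+\langle Q(\Delta r^{k-1}+\Delta b),\Delta r^k\rangle\le0 .$$
Twice the first term equals $\|\Delta^k\|_H^2-\|\Delta^{k-1}\|_H^2+\|\Delta^k-\Delta^{k-1}\|_H^2$. Twice the second equals
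$$\|\Delta r^{k-1}\|_Q^2-\|\Delta r^k-\Delta r^{k-1}\|_Q^2+\|\Delta r^k+\Delta b\|_Q^2-\|\Delta b\|_Q^2 .$$
Now $\|\Delta r^k-\Delta r^{k-1}\|_Q^2\le\tau L_f\|\Delta^k-\Delta^{k-1}\|_H^2$ gives (2.3). The Euclidean bound holds because the argument of $\operatorname{soft}_\sigma$ depends on $y^{k-1}$ only through $Gy^{k-1}$. Summing (2.3) gives the last claim. $\square$

Comparing a run with a saddle point, and with its own shift, we obtain
$$\begin{gathered}\|u^k\|\preccurlyeq1,\qquad \sum_k\big(S_k^2+\|x^{k-1}-\hat x\|^2\big)\preccurlyeq1,\\ T_k^2+n^{-a}S_k^2\le T_{k-1}^2,\qquad S_{k+1}^2+\|\dot x^k\|_Q^2\le S_k^2 .\end{gathered}\tag{2.4}$$

## 3 An image with chaotic multipliers

In this section $d=2$ and $n$ is large. We first find a residual whose active constraints can copy and add numbers. We use them to build a linear system whose multipliers obey a tent map. We then choose a true image that keeps these constraints active under noise.

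### 3.1 A periodic residual

Let $P$ be the image of period $6$ in both directions shown on the left, with rows and columns numbered $0,\dots,5$ and with $\pm$ standing for $\pm1$. The table on the right classifies its nonzero pixels as centres, arms, corners, sides and fillers ($\mathsf{c,a,k,s,f}$).
$$\begin{matrix}+&+&-&0&-&+\\+&-&+&+&-&-\\-&+&+&-&+&-\\0&+&-&-&-&+\\-&-&+&-&+&+\\+&-&-&+&+&-\end{matrix}\qquad\qquad\begin{matrix}\mathsf c&\mathsf a&\mathsf f&0&\mathsf f&\mathsf a\\\mathsf a&\mathsf k&\mathsf s&\mathsf f&\mathsf s&\mathsf k\\\mathsf f&\mathsf s&\mathsf k&\mathsf a&\mathsf k&\mathsf s\\0&\mathsf f&\mathsf a&\mathsf c&\mathsf a&\mathsf f\\\mathsf f&\mathsf s&\mathsf k&\mathsf a&\mathsf k&\mathsf s\\\mathsf a&\mathsf k&\mathsf s&\mathsf f&\mathsf s&\mathsf k\end{matrix}\tag{3.1}$$

A *node* is the $3\times3$ square around a centre. Two nodes are neighbours if their centres differ by $(\pm3,\pm3)$, so the nodes form a square lattice. The *link* between neighbours is the $2\times2$ window consisting of their facing corners and two sides. Its *major* corner has the same sign as the sides, and its *minor* corner has the opposite sign.

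The *slack* of a window $s$ of side $l$ is the integer $l-|\langle\mathbf 1_s,P\rangle|$. We call $s$ *tight* if its slack is zero. For tight $s$ put
$$\epsilon_s=\operatorname{sign}\langle\mathbf 1_s,P\rangle,\qquad\lambda_s(v)=-\epsilon_s\langle\mathbf 1_s,v\rangle .$$
For small $v$, the constraint of $s$ on the residual $P+v$ reads $\lambda_s(v)\ge0$. For a single pixel $\nu$ we write $\xi_\nu=\lambda_{\{\nu\}}$.

**Lemma 3.1.** *All slacks are nonnegative, and a window contains at most $(\text{slack})^2$ zero pixels. Apart from the nonzero pixels, the tight windows are:*

1. *the four $2\times2$ windows of a node, with $\lambda=\xi_{\rm centre}+\xi_{\rm arm}+\xi_{\rm arm'}-\xi_{\rm corner}$;*
2. *the links, with $\lambda=\xi_{\rm major}+\xi_{\rm side}+\xi_{\rm side'}-\xi_{\rm minor}$;*
3. *certain $2\times2$ windows with $\lambda=\xi_{\rm corner}+\xi_{\rm side}+\xi_{\rm filler}-\xi_{\rm arm}$, where the arm is adjacent to the corner;*
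4. *if $L\ge3$, the $3\times3$ windows centred at minor corners, with $\lambda=\lambda'+\lambda''+\xi_{\rm minor}-\xi_{\rm filler}-\xi_{\rm filler'}$, where $\lambda',\lambda''$ are the forms of types 1 and 2 at that corner.*

The proof is a finite check, given in the Appendix.

### 3.2 A folding system

Let $h=\lceil9\log_2n\rceil$, $\eta=2^{-h}$ and $J\le n^2$. The vector $\zeta$ collects variables $t_j,w_j$ for $-h\le j\le J$ and $z_j^+,z_j^-$ for $0\le j\le J$. Abbreviate $t=t_{-h}$ and $z_j=z_j^++z_j^-$. Consider the system
$$\begin{aligned}&w_{-h}=t,\qquad z_J=t_J,\\&t_j=4t_{j+1},\quad w_j=2w_{j+1}&&(-h\le j<0),\\&t_j=4t_{j+1},\quad w_j=t_j+4w_{j+1},\quad z_j=t_j+2(w_{j+1}+z^+_{j+1}-z^-_{j+1})&&(0\le j<J).\end{aligned}\tag{3.2}$$
Let $Z$ be its solution space and $Z_+$ the cone of nonnegative solutions.

For a cost vector $\gamma$ with entries $\gamma_j^\pm$ at $z_j^\pm$, put $m_{-1}=0$ and
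$$m_j=\min\{\gamma_j^++2m_{j-1},\ \gamma_j^--2m_{j-1}\},\qquad\rho_j^\pm=\gamma_j^\pm\pm2m_{j-1}-m_j\ge0 .\tag{3.3}$$
When $\gamma_j^+=\gamma_j^-$, this is the tent map $m\mapsto\gamma_j^+-2|m|$.

**Lemma 3.2.**

*(i) Every $\zeta\in Z_+$ satisfies $\eta^24^{-j}t=t_j\le z_j\le w_j\le\eta4^{-j}t$ for $j\ge0$. In particular $\|\zeta\|_1\le Ct$.*

*(ii) Let $\varphi(\gamma)=\min\{\langle\gamma,\zeta\rangle:\zeta\in Z_+,\ t=1\}$. The linear form*
$$\langle\gamma,\zeta\rangle-\sum_j(\rho_j^+z_j^++\rho_j^-z_j^-)-\varphi(\gamma)t$$
*is a combination of the equations (3.2), with coefficients of $\ell_1$-norm at most $C(\|\gamma\|_1+\sum_j|m_j|)$.*

*(iii) If $|\gamma_j^\pm-j\Gamma|\le\Gamma$ for all $j$, then $|m_j|\le(j+1)\Gamma$ for all $j$.*

**Proof.** (i) For $j\ge0$ we have $w_j=(2^h-j)t_j\ge t_j$. The bounds on $z_j$ follow by backward induction from $|z^+_{j+1}-z^-_{j+1}|\le w_{j+1}$.

(ii) Subtract from $\langle\gamma,\zeta\rangle$ the equation for $z_j$ multiplied by $m_j$, for each $j$. The coefficient of $z_j^\pm$ becomes $\rho_j^\pm$. Next eliminate $w_{j+1}$ and $t_{j+1}$ in favour of $w_j$ and $t_j$, for decreasing $j$. Each substitution at least halves the weight it moves, which gives the bound on the coefficients. After using $w_{-h}=t$, only a multiple of $t$ remains.

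To identify this multiple, take $t=1$ and solve (3.2) backwards, placing all of $z_j$ on a sign with $\rho_j^\pm=0$. The induction in (i) shows that the result lies in $Z_+$. So the multiple is $\varphi(\gamma)$.

(iii) We have $m_j\le\frac12(\gamma_j^++\gamma_j^-)\le(j+1)\Gamma$. By induction, $m_j\ge(j-1)\Gamma-2j\Gamma$. $\square$

The next lemma embeds (3.2) in the tight constraints. The map $E$ writes a vector $\zeta$ into the image, and $R$ reads it back.

**Lemma 3.3.** *For some $J\in[cn^2,n^2]$ there are a set $\mathcal E$ of tight windows of side at most $2$ and linear maps $E,R$ with the following properties.*

*(a) $RE=I$, and each coordinate of $R$ is one of the forms $\xi_\nu$. The rows and columns of $E$ have $\ell_1$-norm at most $C$. The image $E\zeta$ vanishes at zero pixels and fillers, and $\|E\zeta\|_Q\ge|t|$.*

*(b) For each tight $s$ there is a vector $\kappa_s\ge0$ with $\|\kappa_s\|_1\le C$ and $\lambda_s(E\zeta)=\langle\kappa_s,\zeta\rangle$ on $Z$. For $s\in\mathcal E$ we have $\kappa_s=0$.*

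*(c) Each form $v\mapsto(v-ERv)_\nu$ with $P_\nu\ne0$, and each equation of (3.2) evaluated at $Rv$, is a combination of the $\lambda_s$, $s\in\mathcal E$, with coefficients of $\ell_1$-norm at most $C$.*

**Proof.** *Circuits.* A circuit is a set of nodes away from the boundary. Each is declared either a *copy node*, or a *sum node* with two perpendicular arms selected. The following pixels are *live*:

- the corners of circuit nodes;
- the centres of copy nodes and the selected arms of sum nodes;
- one side of each link whose minor corner is in the circuit and whose major corner is not.

Let $\mathcal E$ consist of the nonzero pixels that are not live, the type 1 windows of circuit nodes, and the links whose minor corner is in the circuit.

Impose $\lambda_s=0$ for $s\in\mathcal E$. Then $\xi$ takes a single value on the centre and corners of a copy node. The corners of a sum node carry $\alpha,\ \alpha+\alpha',\ \alpha',\ 0$ in cyclic order, where $\alpha,\alpha'$ are the values on the selected arms. Facing corners of neighbouring circuit nodes agree, and a live side equals the minor corner of its link. There are no other conditions on live pixels.

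Under these equations, every tight form is a sum of at most three forms $\xi_\nu$. Type 1 vanishes. Type 2 is $0$ or $\xi_{\rm major}$. Type 3 is $\xi_{\rm side}+\xi_{\rm centre}+\xi_{\rm arm'}$. Type 4 is $\lambda''+\xi_{\rm minor}$.

*One tile.* Take a finite homogeneous linear system with integer coefficients. Write each equation as an equality between two sums of variables, with repetitions. Draw the resulting network of wires, branch points and adders in a square, with the wires of prescribed variables ending at prescribed boundary points.

Where wires carrying $\alpha_1$ and $\alpha_2$ cross, introduce a central value $\alpha_0$ and outgoing values $\alpha_1',\alpha_2'$ subject to
$$\alpha_1+\alpha_2=\alpha_0,\qquad\alpha_1'+\alpha_2=\alpha_0,\qquad\alpha_1+\alpha_2'=\alpha_0 .$$
These three adders fit into three of the four sectors at the crossing, so the network becomes planar. After enlargement it can be drawn as an induced subgraph of the node lattice. Wires and branch points become copy nodes, and adders become sum nodes with the total at the middle corner. The equations $\mathcal E$ then say exactly that the system holds and that each live pixel carries a fixed nonnegative integer combination of the variables.

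*The chain.* The equations of index $j$ in (3.2) involve only variables of indices $j$ and $j+1$. Give each index a tile and arrange the tiles along a snake. Join consecutive tiles by the wires of their common variables, and keep the circuits away from the tile boundaries elsewhere. Only finitely many different tiles occur, so their size is an absolute constant and $J\ge cn^2$ is possible.

For each variable choose a copy node on its wire, in the tile of its index, and let $R$ read $\xi$ at its centre. Let $E\zeta$ give $\xi$ its prescribed value at each live pixel and vanish elsewhere. Properties (a) and (b) follow. The bound $\|E\zeta\|_Q\ge|t|$ holds because the centre representing $t$ is adjacent to an arm at which $E\zeta=0$.

Each form in (c) vanishes on the solutions of a bounded number of the equations $\mathcal E$, namely a single pixel equation or those in and around two consecutive tiles. It is therefore a combination of them. All entries are bounded integers, so Cramer's rule bounds the coefficients. $\square$

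### 3.3 The true image

Let $\Gamma$ be $16$ times the bound on the column norms of $E$. Fix an absolute $\theta\in(0,\frac13]$ such that $\|E\zeta\|_1\le\frac1{20}$ whenever $\zeta\in Z_+$ and $t\le3\theta$.

Let $\gamma^\circ$ have the entry $j\Gamma$ at $z_j^\pm$. Choose its entry at $t$ so that $\varphi(\gamma^\circ)=-\theta$; this entry is bounded, by Lemma 3.2(i). Its other entries are zero. Define
$$x^\dagger=Q^{-1}\Big(R^T\gamma^\circ+n^5\sum_{s\in\mathcal E}\lambda_s\Big)-P .\tag{3.4}$$
This image depends only on $n$, and $\|x^\dagger\|\preccurlyeq1$.

> **Assumption 2.** The data are $b=x^\dagger+e$, where $e$ has independent $\mathcal N(0,\beta^2)$ entries and $1/n\le\beta\le1/(4\sqrt{\log n})$.

The upper bound says that the threshold in $(\mathcal P)$ is at least twice the universal threshold $\beta\sqrt{2\log N}$.

Let $v^\circ$ equal $-Qe/4$ at the zero pixels and vanish elsewhere. Let $\Omega$ be the set of $e$ satisfying
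$$\|e\|_\infty\le1,\qquad|\langle\mathbf 1_s,v^\circ\rangle|\le0.9\,\mathrm{slack}(s)\ \ \forall s,\qquad|\langle Qe,E\zeta\rangle|\le\tfrac\theta2t\ \ \forall\zeta\in Z_+ .$$
Define
$$\hat\zeta=\operatorname*{argmin}_{\zeta\in Z_+}\Big\{\langle\gamma^\circ+E^TQe,\zeta\rangle+\tfrac12\|E\zeta\|_Q^2\Big\},\qquad\gamma=\gamma^\circ+E^TQ(e+E\hat\zeta).\tag{3.5}$$
From now on, $m_j$ and $\rho_j^\pm$ are computed from this $\gamma$.

**Proposition 3.1.** *We have $\mathbb P(\Omega)\ge1-n^{-c}$. For $e\in\Omega$:*

*(i) $c\le\hat t\le1$, $\ |m_j|\le Cn^2$, and $\rho_j^\pm\hat z_j^\pm=0$.*

*(ii) $\hat r=P+E\hat\zeta+v^\circ$, and $\langle Q\hat x,E\zeta\rangle=\langle\gamma,\zeta\rangle$ for $\zeta\in Z$.*

*(iii) Each inequality $\pm\langle\omega_s,r\rangle\le1$ that is strict at $r=P$ holds at $r=\hat r$ with margin at least $1/(20n)$.*

**Proof.** The first condition in $\Omega$ fails with probability at most $2n^{-6}$. The nonzero entries of $v^\circ$ are independent, with variance at most $\frac54\beta^2$. By Lemma 3.1, the second condition fails with probability at most $2n^3\exp(-0.81/(2.5\beta^2))\le2n^{-2}$.

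For the third, Lemma 3.2(i) gives $|\langle Qe,E\zeta\rangle|\le tX$, where $X=\sum_ic_i|(E^TQe)_i|$ for fixed weights with $\sum_ic_i\le C$. Each $(E^TQe)_i$ is centred Gaussian with variance at most $C\beta^2$. Convexity gives $\mathbb E\exp(cX^2/\beta^2)\le2$, so $\mathbb P(X>\theta/2)\le2n^{-c}$.

Let $e\in\Omega$. The objective in (3.5) is at least $-\frac32\theta t+\frac12t^2$ on $Z_+$. On the ray attaining $\varphi(\gamma^\circ)$ it is at most $-\frac12\theta t+Ct^2$. Hence $c\le\hat t\le3\theta$.

Put $\hat v=E\hat\zeta+v^\circ$ and $q=Q(e+\hat v)$, so that $\|q\|_\infty\le16$. The neighbours of a zero pixel are fillers. Therefore $q$ vanishes at zero pixels, and $\gamma=\gamma^\circ+E^Tq$. Thus $\|\gamma-\gamma^\circ\|_\infty\le\Gamma$, and Lemma 3.2(iii) bounds $m_j$. Optimality in (3.5) says that $\langle\gamma,\cdot\rangle$ is nonnegative on $Z_+$ and vanishes at $\hat\zeta$. Since $\hat t>0$, Lemma 3.2(ii) gives $\varphi(\gamma)=0$ and $\rho_j^\pm\hat z_j^\pm=0$. This proves (i).

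The residual $P+\hat v$ satisfies the inequalities active at $P$, by Lemma 3.3(b) and because tight windows contain no zero pixel. It satisfies the others with the margin in (iii), by the definition of $\Omega$ and $\|E\hat\zeta\|_1\le\frac1{20}$.

It remains to prove optimality. For every $v$,
$$\langle Q(b+P+\hat v),v\rangle=\langle\gamma,Rv\rangle+\langle q,v-ERv\rangle+n^5\sum_{s\in\mathcal E}\lambda_s(v).\tag{3.6}$$
By Lemmas 3.2(ii) and 3.3(c), the right side equals
$$\sum_{j,\pm}\rho_j^\pm(Rv)_j^\pm+\sum_{s\in\mathcal E}\big(n^5+O(n^4)\big)\lambda_s(v).$$
This is a nonnegative combination of constraints active at $P+\hat v$. So $b+P+\hat v$ solves $(\mathcal P)$. Taking $v=E\zeta$ in (3.6) completes (ii). $\square$

### 3.4 Sensitivity of the multipliers

The branch taken in (3.3) is recorded by the sign of
$$D_j(e):=\rho_j^+-\rho_j^-=\gamma_j^+-\gamma_j^-+4m_{j-1}.$$
The next lemma shows that a dual vector with a small gap reveals these numbers.

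**Lemma 3.4.** *There are functions $\psi_0,\dots,\psi_J$ of $y$, independent of $e$ and with Lipschitz constants $\preccurlyeq1$, such that*
$$|\psi_j(y)-D_j(e)|\preccurlyeq2^j\sqrt{\operatorname{gap}_b(y)}\qquad\text{whenever }e\in\Omega\text{ and }\operatorname{gap}_b(y)\le4^{-j}.$$

**Proof.** For tight $s$ put $\mu_s=|s|^{-1/2}\max\{\epsilon_sy_s,0\}$. Define
$$\tilde\rho=\sum_s\mu_s\kappa_s\ge0,\qquad\psi_j(y)=\tilde\rho_j^+-\tilde\rho_j^- .$$
Write $g=\operatorname{gap}_b(y)$. We have $\mathcal Ay=-\sum_s\mu_s\lambda_s+\mathcal Ay'$, where $y'$ keeps the entries of $y$ that do not contribute to any $\mu_s$. By (2.1) and Proposition 3.1,
$$\|y'\|_1\le20ng,\qquad\langle\tilde\rho,\hat\zeta\rangle\le g,\qquad\Big\|Q\hat x-\sum_s\mu_s\lambda_s\Big\|\preccurlyeq\sqrt g .$$

Put $\tilde\gamma=\gamma-E^T(Q\hat x-\sum_s\mu_s\lambda_s)$, so that $\|\tilde\gamma-\gamma\|_\infty\preccurlyeq\sqrt g$. By Proposition 3.1(ii), $\tilde\gamma-\tilde\rho$ vanishes on $Z$. It is therefore a combination of the equations (3.2). Let $\tilde m_i$ be the coefficient of the equation for $z_i$, and let $\tilde m_{-1}=0$. Then
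$$\tilde\rho_i^\pm=\tilde\gamma_i^\pm\pm2\tilde m_{i-1}-\tilde m_i .$$
Moreover $0\le\min\{\tilde\rho_i^+,\tilde\rho_i^-\}\le g/\hat z_i\preccurlyeq4^ig$, by Lemma 3.2(i). Comparison with (3.3) gives
$$|\tilde m_i-m_i|\le2|\tilde m_{i-1}-m_{i-1}|+n^C(\sqrt g+4^ig).$$
Hence $|\psi_j(y)-D_j|\preccurlyeq2^j\sqrt g+4^jg$, and $4^jg\le2^j\sqrt g$. $\square$

We now show that the signs of the $D_j$ change under very small changes of the noise. The difficulty is that $\gamma$ also depends on the noise through $\hat\zeta$. Let $\mathbf 1_j$ indicate the two coordinates $z_j^\pm$, and put $o_j=Q^{-1}R^T\mathbf 1_j$. Then $E^TQo_j=\mathbf 1_j$ and $0<\|o_j\|\le2n^2$.

**Lemma 3.5.** *Suppose that $e$ and $e'=e+\alpha o_j$ lie in $\Omega$, where $0\le j<J$.*

*(i) $|D_{j+1}(e')-D_{j+1}(e)|\ge2|\alpha|-C\eta$.*

*(ii) If $j=0$, $\ell\le J$, and $D_i(e)D_i(e')>0$ for $1\le i\le\ell$, then $|\alpha|\le Cn^22^{-\ell}$.*

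**Proof.** Let $\Delta$ denote the change from $e$ to $e'$, and put $\chi=\|E\Delta\hat\zeta\|_Q$. The two optimality conditions in (3.5) give $\langle\Delta\gamma,\Delta\hat\zeta\rangle\le0$. Together with Lemma 3.3(a), this yields
$$\chi^2\le|\alpha|\,|\Delta\hat z_j|,\qquad\|\Delta\gamma-\alpha\mathbf 1_j\|_\infty\le C\chi,\qquad|\Delta\hat t|\le\chi .\tag{3.7}$$

(i) By Lemma 3.2(i), $\chi\le2^{-j}\sqrt{\eta|\alpha|}$. The recursion (3.3) is $2$-Lipschitz in $m_{j-1}$, and adding $\alpha$ to both $\gamma_j^\pm$ adds $\alpha$ to $m_j$. So $\Delta m_j=\alpha+O(2^j\chi)$. It follows that $\Delta D_{j+1}=4\alpha+O(\sqrt{\eta|\alpha|})$, which implies the claim.

(ii) We may assume $|\alpha|\ge2^{-\ell}$. By complementarity, both solutions satisfy
$$\hat z_i=\hat t_i+2\hat w_{i+1}-2\operatorname{sign}(D_{i+1})\,\hat z_{i+1}\qquad(0\le i<\ell)$$
with the same signs. Here $\hat t_i+2\hat w_{i+1}$ is a fixed multiple of $\hat t$, with factor at most $\eta4^{-i}$. Also $|\Delta\hat z_\ell|\le\eta4^{-\ell}$. Therefore $|\Delta\hat z_0|\le\eta(2\chi+2^{-\ell})$. By (3.7), $\chi^2\le\eta|\alpha|(2\chi+|\alpha|)$, so $\chi\le3\sqrt\eta\,|\alpha|$.

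Now $\Delta m_0=\alpha+O(\chi)$. For $1\le i\le\ell$ the same branch of (3.3) is taken at $e$ and $e'$, so $\Delta m_i=\pm2\Delta m_{i-1}+O(\chi)$. Thus
$$Cn^2\ge|\Delta m_\ell|\ge2^\ell(|\alpha|-C\chi)\ge2^{\ell-1}|\alpha| .\qquad\square$$

## 4 Convergence of the iterates

We begin with two upper bounds, valid for all signals and images under Assumption 1.

**Lemma 4.1.** *For $k\ge1$, $\ \operatorname{gap}_b(y^k)+\|x^k-\hat x\|^2\preccurlyeq S_kT_{k-1}$.*

**Proof.** Let $\hat u=(\hat x,\hat y)$ attain $T_k$. Apply the subgradient inequality from (2.2) at $\hat y$, and substitute $\mathcal A(y^k-\hat y)=(Q-\tau^{-1}I)\dot x^k-Q(x^k-\hat x)$. This gives
$$\begin{aligned}\|y^k\|_1-\langle\hat r,\mathcal Ay^k\rangle+\|x^k-\hat x\|_Q^2&\le\langle(Q-\tau^{-1}I)\dot x^k,x^k-\hat x\rangle-\langle G\dot y^k,y^k-\hat y\rangle\\&\le S_kT_k .\end{aligned}$$
The remaining term of (2.1) is $\preccurlyeq S_k^2+\|x^k-\hat x\|^2$. Finally, $T_k\le T_{k-1}$ and $S_k\preccurlyeq T_{k-1}$ by (2.4). $\square$

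**Proposition 4.1.** *For $k\ge1$, $\ \operatorname{gap}_b(y^k)\preccurlyeq1/k$ and $S_k\preccurlyeq1/k$.*

**Proof.** Write $g_k=\operatorname{gap}_b(y^k)$. By [2, Lemma 3.1], restated in [1, Lemma 3.1], every saddle point $\hat u$ satisfies
$$K(x^k,\hat y)-K(\hat x,y^k)\le\tfrac12\big(\|u^{k-1}-\hat u\|_H^2-\|u^k-\hat u\|_H^2\big).$$
The left side dominates the sum over $s$ in (2.1). The first term of (2.1) is $\preccurlyeq S_k^2+\|x^{k-1}-\hat x\|^2$ by (2.2). So (2.4) gives $\sum_kg_k\preccurlyeq1$. It also gives
$$\sum_kk\|\dot x^k\|_Q^2\le\sum_kk(S_k^2-S_{k+1}^2)\le\sum_kS_k^2\preccurlyeq1 .$$

The vector $\mathcal A^T(p^k+Q^{-1}\mathcal Ay^k)-\dot y^k/\sigma$ is a subgradient of the gap at $y^k$. For $k\ge2$, (2.2) yields
$$\mathcal A\dot y^k=-Q\dot x^{k-1}-\tau^{-1}(\dot x^k-\dot x^{k-1}),\qquad p^k+Q^{-1}\mathcal Ay^k=(I-\tau^{-1}Q^{-1})\dot x^k+\tau\mathcal A\dot y^k .$$
Consequently
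$$g_k+\sigma^{-1}\|\dot y^k\|^2\le g_{k-1}+n^C\big(\|\dot x^k\|^2+\|\dot x^{k-1}\|^2\big).$$
Multiplying by $k$ and summing gives $kg_k+\sum_{i\le k}iS_i^2\preccurlyeq1$. Since $S_i$ is nonincreasing, both claims follow. $\square$

### 4.1 Main Results: Signals versus Noisy Images

**Theorem 4.1 (linear convergence).** *Under Assumption 1, $T_k^2\le(1-\delta)T_{k-1}^2$ for all $k\ge1$, where*
$$\delta\ge n^{-C2^L}\quad\text{if }d=1,\qquad\qquad\delta\ge L^{-Cn^2}\quad\text{if }d=2 .$$

**Proof.** We use Hoffman's bound in the following form [18, Theorem 10.5]. Let $B$ bound the entries of the inverses of all nonsingular submatrices of a real matrix $F$. If $\{\pi:F\pi\le\phi\}$ is nonempty, then the $\ell_\infty$-distance to it from any $\pi$ is at most $B\|(F\pi-\phi)_+\|_\infty$ times the number of variables.

Fix $\hat y\in Y^*$ and write $y_s=|s|^{1/2}(\pi_s^+-\pi_s^-)$. Then $Y^*$ is the image of the polyhedron
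$$\pi\ge0,\qquad\sum_s(\pi_s^+-\pi_s^-)\mathbf 1_s=\mathcal A\hat y,\qquad\sum_s|s|^{1/2}(\pi_s^++\pi_s^-)\le\|\hat y\|_1 .$$
By (2.1) and $g_k\preccurlyeq1$, the scaled positive and negative parts of $y^k$ violate these conditions by $\preccurlyeq\sqrt{g_k}$. Hence Lemma 4.1 gives $T_k^2\preccurlyeq B^2S_kT_{k-1}$. Since $T_{k-1}\le T_k+S_k$, we get $T_{k-1}\preccurlyeq B^2S_k$. By (2.4), we may take $1/\delta\preccurlyeq B^4$.

By Cramer's rule, $B$ is at most the ratio of the largest to the smallest nonzero minor in modulus. After removing unit rows and repeated rows, these minors have order at most $N+1$. For $d=2$ the entries are integers, and Hadamard's inequality gives $B\le(2L)^{N+1}$.

For $d=1$ the interval matrix is totally unimodular. So each minor is a sum of at most $n+1$ numbers $\pm\sqrt l$ with $l\le L$. It is an algebraic integer with at most $2^L$ conjugates, each of modulus at most $(n+1)\sqrt L$. If it is nonzero, the product of its conjugates is a nonzero integer. Hence $B\le((n+1)\sqrt L)^{2^L}$. $\square$

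For the remaining results, $d=2$, $n\ge C$, and $L\in[2,n]$ is arbitrary. The next theorem involves no algorithm. By Proposition 2.1, it is sharp up to the polynomial factor.

**Theorem 4.2 (stability limits accuracy).** *Suppose Assumption 2 holds and $1\le\Lambda\le2^{cn^2}$. Every $\Lambda$-Lipschitz map $b\mapsto y(b)$ satisfies*
$$\mathbb P\big(e\in\Omega,\ \operatorname{gap}_b(y(b))\le n^{-C}\Lambda^{-2}\big)\le n^{-3}.$$
*In particular, its gap exceeds $n^{-C}\Lambda^{-2}$ with probability at least $1-n^{-c}$.*

**Proof.** Conditioned on a line parallel to $o_j$, the parameter $\alpha$ along that line is Gaussian with standard deviation $\beta/\|o_j\|\ge1/(2n^3)$. Its density is therefore at most $n^3$.

By Lemma 3.5(i), the set $\{e\in\Omega:|D_{j+1}|\le\eta\}$ meets each such line in a set of $\alpha$-diameter at most $C\eta$. Summing over $j$ gives
$$\mathbb P\Big(e\in\Omega,\ \min_{1\le i\le J}|D_i|\le\eta\Big)\le Cn^5\eta\le Cn^{-4}.\tag{4.1}$$

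Let $\ell\le J$. By Lemma 3.4 there is $g=n^{-C}4^{-\ell}$ such that, on $\Omega$, a gap of at most $g$ forces $|\psi_i(y)-D_i|\le\eta/2$ for all $i\le\ell$. Put
$$\mathcal G=\Big\{e\in\Omega:\ \min_{1\le i\le J}|D_i|>\eta,\ \operatorname{gap}_b(y(b))\le g\Big\}.$$
Choose $\alpha_1=n^{-C}/\Lambda$ so small that each $\psi_i(y(b))$ changes by at most $\eta$ when $b$ moves by $\alpha o_0$ with $|\alpha|\le\alpha_1$.

Suppose $e$ and $e+\alpha o_0$ both lie in $\mathcal G$, with $|\alpha|\le\alpha_1$. For $1\le i\le\ell$, the two values of $D_i$ differ by at most $2\eta$ and both exceed $\eta$ in modulus. They therefore have the same sign, and Lemma 3.5(ii) gives $|\alpha|\le Cn^22^{-\ell}$.

Partition each line parallel to $o_0$ into intervals of $\alpha$-length $\alpha_1$, with the mode of the density as an endpoint. Each interval meets $\mathcal G$ in a set of measure at most $Cn^22^{-\ell}$. The maxima of the density over these intervals sum to at most $1/\alpha_1+2n^3$. Thus $\mathbb P(\mathcal G)\le n^C\Lambda2^{-\ell}$.

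Take the least $\ell$ for which this bound is at most $n^{-4}$. Then $2^\ell\preccurlyeq\Lambda$, so $\ell\le J$ and $g\succcurlyeq\Lambda^{-2}$. Adding (4.1) completes the proof. $\square$

**Theorem 4.3 (the rate on a noisy image).** *Suppose Assumptions 1(i), 1(ii) and 2 hold. With probability at least $1-n^{-c}$, the following hold simultaneously for all $1\le k\le2^{cn^2}$:*
$$\frac{n^{-C}}k\le\|u^k-u^{k-1}\|_H\le\frac{n^C}k,\qquad\operatorname{dist}_H(u^k,U^*)\ge n^{-C},\qquad\sup_{i\ge k}\|x^i-\hat x\|\ge\frac{n^{-C}}k .$$

**Proof.** On $\Omega$, Assumption 1(iii) holds after enlarging $a$. By Lemma 2.1, Theorem 4.2 applies to $y^k$ with $\Lambda\preccurlyeq\sqrt k$. Take a union bound over the at most $n^2$ powers of two in the range. With probability at least $1-n^{-c}$, all of them satisfy
$$1/k\preccurlyeq\operatorname{gap}_b(y^k)\preccurlyeq S_kT_{k-1},$$
where the second inequality is Lemma 4.1. Since $T_{k-1}\preccurlyeq1$, we get $S_k\succcurlyeq1/k$. Since $S_k\preccurlyeq1/k$ by Proposition 4.1, we get $T_{k-1}\succcurlyeq1$. Both sequences are nonincreasing, so the first two claims hold for all $k$ after decreasing $c$.

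For the third, let $\varepsilon=\sup_{i\ge k}\|x^i-\hat x\|$. By (2.2) and the definition of $p^i$, there is $\varepsilon'\preccurlyeq\varepsilon$ with
$$\|Q\hat x+\mathcal Ay^i\|\le\varepsilon',\qquad\|p^i-\hat x\|\le\varepsilon'\qquad(i\ge k+2).$$
We may assume $\varepsilon'\le\frac14$, since otherwise $\varepsilon\succcurlyeq1$. Put $y_{s,\pm}=\max\{\pm y_s,0\}$ and $a_{s,\pm}=\pm\langle\omega_s,\hat r\rangle\le1$. Soft thresholding gives
$$y^i_{s,\pm}\le\max\big\{y^{i-1}_{s,\pm}-\sigma(1-a_{s,\pm}-\varepsilon'),\,0\big\}.$$

The iterates are polynomially bounded, so all parts with $a_{s,\pm}\le\frac12$ vanish from some index $k'\le k+n^C$ onwards. In the step from $k'$ to $k'+1$, each remaining part increases by at most $\sigma\varepsilon'$. In the same step, the weighted sum
$$\sum_{s,\pm}a_{s,\pm}\,y^i_{s,\pm}=\langle\hat r,\mathcal Ay^i\rangle$$
changes by at most $2n\varepsilon'$. The remaining weights lie in $(\frac12,1]$, so no part decreases by more than $n^C\varepsilon'$. Hence $S_{k'+1}\preccurlyeq\varepsilon$. Since $k'+1\preccurlyeq k$, the first claim gives $\varepsilon\succcurlyeq1/k$, after decreasing $c$ once more. $\square$

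**Corollary 4.1.** *On the event of Theorem 4.3:*

*(i) If $T_k^2\le(1-\delta)T_{k-1}^2$ for all $k$, then $\delta\le2^{-cn^2}$. For fixed $L$, the best such $\delta$ is therefore $2^{-\Theta(n^2)}$.*

*(ii) If $\|x^k-\hat x\|\le B(1-\delta)^k$ for all $k$, with $B\le2^{n^2}$, then $\delta\le2^{-cn^2}$.*

*(iii) An a posteriori estimate $T_k\le BS_k$ at an iteration $k\le2^{cn^2}$ requires $B\ge n^{-C}k$.*

**Proof.** Take the largest $k$ allowed in Theorem 4.3. In (i) and (ii) we obtain $e^{-\delta k}\ge2^{-Cn^2}$, so $\delta\le Cn^2/k$. Theorem 4.1 supplies the matching bound in (i). Part (iii) follows from the first two claims of Theorem 4.3. $\square$

Thus a stopping rule of the kind used in [1] is valid with a polynomial constant for signals with a fixed number of scales. For images, a constant valid along the whole run and for every polynomially bounded true image must be exponential, even if the rule may fail with probability one half. Changing the splitting does not remove the obstruction. Theorem 4.2 applies to any method whose $k$th dual iterate has a Lipschitz constant polynomial in $n$ and $k$.

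These results have limits. The image $x^\dagger$ is artificial and the constants are large, so nothing is claimed about the particular reconstructions in [1]. Blurring and the Huber objective are not treated. Methods that depend on the data very sensitively, as interior point and Newton methods may, are not ruled out.

## A Appendix

**Proof of Lemma 3.1.** The entry $(i,j)$ of $W_l$ is the sum of $P$ over the window of side $l$ with upper left pixel $(i,j)$, indices being taken modulo $6$. From (3.1),
$$W_2=\begin{pmatrix}2&0&1&-1&-2&2\\0&2&2&0&-2&-2\\1&2&-2&-2&0&-1\\-1&0&-2&-2&2&1\\-2&-2&0&2&2&0\\2&-2&-1&1&0&2\end{pmatrix},\qquad W_3=\begin{pmatrix}3&2&0&-2&-1&1\\2&1&-1&-3&-2&0\\0&-1&-1&-1&0&0\\-2&-3&-1&1&2&0\\-1&-2&0&2&3&1\\1&0&0&0&1&1\end{pmatrix}.$$
The tight windows have the following upper left pixels.

| Type | Positions |
|---|---|
| 1 | $\{0,5\}^2\cup\{2,3\}^2$ |
| 2 | $(1,1),\ (4,4),\ (1,4),\ (4,1)$ |
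| 3 | $(1,2),\ (3,4),\ (0,4),\ (1,5)$ and their transposes |
| 4 | $(0,0),\ (4,4),\ (1,3),\ (3,1)$ |

The stated forms follow from $\lambda_s=\epsilon_s\sum_{\nu\in s}P_\nu\xi_\nu$.

Over one period, the row sums and the column sums of $P$ are both $(1,0,0,-1,0,0)$, and the total is $0$. Hence the sum over a window of side $4$ or $5$ equals the sum over the complementary window of side $2$ or $1$, minus the sums of the omitted rows and of the omitted columns.

This gives $|W_5|\le3$ and $|W_4|\le4$. Equality in the latter would require the omitted rows and the omitted columns to have the same sum $\pm1$. The complementary window is then of type 1 with sum $\pm2$, and the total is $0$. Hence $|W_4|\le3$.

For $l=6k+l'$ with $k\ge1$ and $0\le l'\le5$, splitting off full periods gives $|W_l|\le2k+l'$. The slack is therefore at least $4k$. Such a window contains at most $2(k+1)^2\le(4k)^2$ zero pixels.

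Finally, the slack has the same parity as the number of zero pixels. A window of side at most $3$ contains at most one zero pixel. A window of side $4$ or $5$ contains at most two and has positive slack. This proves the bound on zero pixels in the remaining cases. $\square$
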